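# Quadratic Q-Functions in Optimal Control Problems: A Proof without the Hamilton–Jacobi–Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized advantage functions (NAF) algorithm represents a Q-function by a quadratic polynomial in the action. Plaksin & Martyanov (2022) justified a representation of this kind for discretized control-affine problems. Their main theorem exhibits a quadratic function whose Bellman residual is $o(h)$, uniformly, as the time step $h$ tends to zero. Their proof imports the Hamilton–Jacobi–Bellman equation. We prove the same theorem directly from the definition of the value function, using one mean value identity in the state variable. The argument involves no partial differential equation, no time derivative of the value function, and no passage to a limit. We also give short proofs of the two accompanying theorems, one of them with a better constant.

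## 1 Introduction

In reinforcement learning (RL), an agent learns from experience to choose actions with a large total reward. Q-learning (Watkins & Dayan, 1992) does this by fitting a function of the state and the action to the Bellman optimality equation. Every update calls for a maximum over actions, which is expensive when the actions form a continuum. NAF (Gu et al., 2016) makes this maximum cheap by allowing only functions that are quadratic in the action.

Plaksin & Martyanov (2022) studied what this restriction costs for Euler discretizations of control-affine problems with a quadratic control cost and a compact action set. They enlarged the NAF family by letting the vertex of the quadratic leave the action set. Their main result is that the enlarged family contains approximate solutions of the Bellman equation (Theorem 1). They deduced that the greedy policy of any such solution is nearly optimal (Theorem 2), and showed that the original NAF family is too small (Theorem 3).

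Their proof of Theorem 1 passes through the Hamilton–Jacobi–Bellman (HJB) equation. That equation is obtained from the dynamic programming principle by shrinking a time step to zero, and a Taylor expansion then leads back to a step of positive length. We show that this round trip can be omitted. We keep the step fixed and measure both an Euler step and an exact step against the value of the *current state at the next time*. This quantity cancels, so we never need to know how the value function changes in time.

All three theorems are due to Plaksin & Martyanov. Our contribution is the proof of Theorem 1, together with a shorter and sharper proof of Theorem 3.

## 2 Background

Suppose that the action $u\in U$ in the state $s$ earns the reward $\mathcal R(s,u)$ and leads to the state $s'$. Without discounting, the Bellman optimality equation reads

$$Q(s,u)=\mathcal R(s,u)+\max_{u'\in U}Q(s',u'). \tag{1}$$

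The difference of the two sides is the *residual* of $Q$. An action is *greedy* for $Q$ at $s$ if it maximizes $Q(s,\cdot)$.

Positive-definite matrices are, as usual, symmetric, and we write $\|w\|_P^2=w^TPw$. NAF looks for a function with small residual among those of the form

$$Q(s,u)=V(s)-\|u-\mu(s)\|^2_{P(s)},\qquad \mu(s)\in U, \tag{2}$$

where $P(s)$ is positive-definite.

## 3 Problem statement

We recall the setting of Plaksin & Martyanov (2022). Fix $T>0$, an initial state $z\in\mathbb R^n$, a nonempty compact set $U\subset\mathbb R^m$, and a continuous function $\sigma\colon\mathbb R^n\to\mathbb R$. The set $U$ need not be convex. The velocity and the running cost are

$$F(t,x,u)=f(t,x)+g(t,x)u,\qquad L(t,x,u)=q(t,x)+u^Tr(t,x)u. \tag{3}$$

The functions $f,g,q,r$ are continuous on $[0,T]\times\mathbb R^n$ and have continuous derivatives in $x$. The matrices $r(t,x)$ are positive-definite, and for some $c>0$ we have, for all arguments,

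$$\|F(t,x,u)\|\le c(1+\|x\|). \tag{4}$$

A *control* is a measurable function $v(\cdot)$ with values in $U$. Each control determines a unique *motion* from $(t,x)$ (Filippov, 1988, §1), that is, a continuous solution of

$$y(s)=x+\int_t^sF(\tau,y(\tau),v(\tau))\,d\tau. \tag{5}$$

The value function is

$$V_*(t,x)=\sup_{v(\cdot)}\Big(\sigma(y(T))-\int_t^TL(s,y(s),v(s))\,ds\Big),\qquad (t,x)\in[0,T]\times\mathbb R^n. \tag{6}$$

In particular, $V_*(T,\cdot)=\sigma$, and $V_*(0,z)$ is the optimal payoff of the problem.

For $k\in\mathbb N$, put $h=T/k$ and $t_i=ih$. In the discrete problem, a sequence of actions $\mathbf u=(u_0,\dots,u_{k-1})\in U^k$ produces the states and the payoff

$$x_0=z,\qquad x_{i+1}=x_i+hF(t_i,x_i,u_i),\qquad J_k(\mathbf u)=\sigma(x_k)-h\sum_{i=0}^{k-1}L(t_i,x_i,u_i). \tag{7}$$

By (4), $1+\|x_{i+1}\|\le e^{ch}(1+\|x_i\|)$. Hence all the pairs $(t_i,x_i)$ lie in

$$S=\big\{(t,x)\in[0,T]\times\mathbb R^n:\ \|x\|\le(1+\|z\|)e^{ct}-1\big\}.$$

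We regard (7) as an RL problem with states $(t_i,x)\in S$. For $0\le i<k$, the residual of a function $Q$ in (1) is

$$E_Q(t_i,x,u)=Q(t_i,x,u)+hL(t_i,x,u)-\max_{u'\in U}Q\big(t_{i+1},\,x+hF(t_i,x,u),\,u'\big), \tag{8}$$

with the convention $Q(T,x,u)=\sigma(x)$.

## 4 Quadratic approximations of the Q-function

The family $\mathbb Q$ of Plaksin & Martyanov (2022) consists of the functions

$$\begin{aligned}Q(t,x,u)&=V(t,x)+A(t,x,u),\\ A(t,x,u)&=\min_{w\in U}\|w-\tilde\mu(t,x)\|^2_{P(t,x)}-\|u-\tilde\mu(t,x)\|^2_{P(t,x)}\end{aligned} \tag{9}$$

on $[0,T)\times\mathbb R^n\times U$, where $V,\tilde\mu,P$ are continuous and $P(t,x)$ is positive-definite. The vertex $\tilde\mu(t,x)$ may be any point of $\mathbb R^m$. We have $A\le0$, with equality exactly at the greedy actions, so $\max_{u\in U}Q=V$.

**Theorem 1.** Suppose that $V_*$ is continuously differentiable on $[0,T]\times\mathbb R^n$. Given $\varepsilon>0$, one can find $k_*>0$ with the following property. If $k\ge k_*$ and $Q\in\mathbb Q$ is given by

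$$V=V_*,\qquad P=hr,\qquad \tilde\mu=\tfrac12r^{-1}g^T\nabla_xV_*, \tag{10}$$

then

$$|E_Q(t_i,x,u)|\le\varepsilon h\qquad\text{for all } 0\le i<k,\ (t_i,x)\in S,\ u\in U. \tag{11}$$

**Theorem 2.** In the situation of Theorem 1, let $k\ge k_*$, and let $Q$ be any function in $\mathbb Q$ that satisfies (11). If each action $u_i$ in (7) is greedy for $Q$ at $(t_i,x_i)$, then

$$J_k(\mathbf u)\ge V_*(0,z)-3T\varepsilon.$$

The idea of our proof of Theorem 1 is as follows. Fix $(t,x)$, and put $\varphi(u)=\langle\nabla_xV_*(t,x),F(t,x,u)\rangle-L(t,x,u)$ and $C=V_*(t+h,x)$. Score a step of length $h$ by the value at its endpoint minus its cost. Up to $\varepsilon h/2$, an Euler step scores $C+h\varphi(u)$ and an exact step scores $C+\int_t^{t+h}\varphi(v(s))\,ds$. The supremum of the exact scores is $V_*(t,x)$, which is therefore close to $C+h\max_U\varphi$. Subtraction removes $C$ and leaves (11).

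Now let $\mathbb Q_{NAF}$ be the family of functions (2) with $s=(t,x)$ and continuous $V,\mu,P$. Theorem 1 has no analogue for this family.

**Theorem 3.** Consider the scalar problem with $F=u$, $L=u^2$, $\sigma(x)=-x^2$, $U=[-1,1]$, $T=1$, and $z=2$. For all $k\ge2$ and $Q\in\mathbb Q_{NAF}$, at the state $(t_{k-1},2)\in S$ we have

$$\max_{u\in\{-1,0,1\}}|E_Q(t_{k-1},2,u)|\ge\frac{h(1-h)}2\ge\frac h4.$$

The original statement gives a residual larger than $h/8$ for $k\ge4$.

Appendix A contains the complete proofs. Appendix B treats general velocities and costs.

## 5 Comparison of the proofs

The written proof of Theorem 1 in Plaksin & Martyanov (2022) is brief because it quotes from Yong (2015), as a lemma, the HJB equation

$$\frac{\partial V_*}{\partial t}+\max_{u\in U}\big(\langle\nabla_xV_*,F\rangle-L\big)=0,\qquad 0<t<T.$$

The optimality of $V_*$ enters their argument only through this lemma, so a comparison of complete proofs must include it. Table 1 does so, with the usual proof of the lemma (see, e.g., Yong & Zhou, 1999, Chapter 4).

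Table 1: Ingredients of the two complete proofs of Theorem 1

| Ingredient | Proof through HJB | Appendix A |
|---|---|---|
| Splitting a control at time $t+h$ | yes | yes |
| Completing the square | yes | yes |
| Speed bound and uniform continuity | in the lemma, and again for the Euler step | once |
| Expansion of $V_*$ | in $(t,x)$: in the lemma, and again for the Euler step | one identity, in $x$ only |
| The derivative $\partial V_*/\partial t$ | yes | no |
| Limits $h\to0$ for constant and for nearly optimal controls | yes | no |
| The HJB equation and its extension to $t=0$ | yes | no |

No new tool replaces the omitted ones. The proof needs only uniform continuity on a compact set and the one-variable mean value theorem. Of the smoothness of $V_*$, it uses only the continuity of $V_*$ and $\nabla_xV_*$.

## 6 Related works

The closest work is Plaksin & Martyanov (2022), whose proof of Theorem 1 is the only earlier one we know. We take from it the family (9), the choice (10), the completion of the square, the telescoping argument for Theorem 2, and the example and test actions in Theorem 3.

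Splitting a control at an intermediate time is Bellman's principle of optimality. Expanding the resulting identity to first order is the classical route to the HJB equation (Yong & Zhou, 1999, Chapter 4; Liberzon, 2012, §5.1.3). Estimate (17) below is a finite-step form of that calculation, and dividing it by $h$ would recover the equation in the limit. Our observation is that, once the expansion is centered at $(t+h,x)$, the finite-step estimate is already what Theorem 1 needs. Errors of time-discrete schemes have also been bounded by direct use of dynamic programming (Picarelli & Reisinger, 2018) and by comparing continuous and discrete costs (Alla & Mayer, 2026). Those results concern the error in the value function.

The scaling of the advantage with the time step goes back to Baird (1993). Tallec et al. (2019) and Jia & Zhou (2023) study the limit of the rescaled advantage of a given policy, and the latter express it through the Hamiltonian and the time derivative of the value. Sang et al. (2026) obtain a quadratic continuous-time advantage for control-affine systems, again from the HJB equation. Performance bounds for greedy policies in terms of the Bellman residual, as in Theorem 2, appear in Williams & Baird (1994).

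## References

A. Alla and F. Mayer. Linear error bounds for HJB equations in finite horizon control problems. arXiv:2602.15215, 2026.

L. C. Baird. Advantage updating. Technical Report WL-TR-93-1146, Wright Laboratory, 1993.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

S. Gu, T. Lillicrap, I. Sutskever, and S. Levine. Continuous deep Q-learning with model-based acceleration. *ICML*, 2016. arXiv:1603.00748.

Y. Jia and X. Y. Zhou. q-Learning in continuous time. *Journal of Machine Learning Research*, 24, 2023. arXiv:2207.00713.

D. Liberzon. *Calculus of Variations and Optimal Control Theory: A Concise Introduction*. Princeton University Press, 2012.

A. Picarelli and C. Reisinger. Probabilistic error analysis for some approximation schemes to optimal control problems. arXiv:1810.04691, 2018.

A. Plaksin and S. Martyanov. Continuous deep Q-learning in optimal control problems: Normalized advantage functions analysis. *Advances in Neural Information Processing Systems*, 35, 2022.

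X. Sang, A. Abdelgawad, and R. Tron. Composable model-free RL for navigation with input-affine systems. arXiv:2602.12492, 2026.

C. Tallec, L. Blier, and Y. Ollivier. Making deep Q-learning methods robust to time discretization. *ICML*, 2019. arXiv:1901.09732.

C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. *Proceedings of the Tenth Yale Workshop on Adaptive and Learning Systems*, 1994.

J. Yong. *Differential Games: A Concise Introduction*. World Scientific, 2015.

J. Yong and X. Y. Zhou. *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.

## A Appendix

We write $a=b\pm d$ for $|a-b|\le d$, and set

$$\mathcal H(t,x,p,u)=\langle p,F(t,x,u)\rangle-L(t,x,u). \tag{12}$$

**Proof of Theorem 1.**

*Choice of $k_*$.* Let $K=[0,T]\times\{y:\|y\|\le(1+\|z\|)e^{cT}\}$, and let $M$ bound $\|F\|$ on $K\times U$. For $\delta\in(0,1]$, call a point $(s,y)\in[0,T]\times\mathbb R^n$ *near* $(t,x)\in S$ if $|s-t|\le\delta$ and $\|y-x\|\le\delta$. Such points lie in $K$. By uniform continuity on $K\times K\times U$, we can choose $\delta$ so that

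$$\mathcal H\big(s,y,\nabla_xV_*(\tau,\xi),u\big)=\mathcal H\big(t,x,\nabla_xV_*(t,x),u\big)\pm\varepsilon/2 \tag{13}$$

whenever $(t,x)\in S$, $u\in U$, and both $(s,y)$ and $(\tau,\xi)$ are near $(t,x)$.

Let $k\ge k_*=(1+M)T/\delta$, so that $h\le\delta$ and $Mh<\delta$. Fix $(t,x)=(t_i,x)\in S$ with $i<k$. Every Euler step from $(t,x)$ ends near $(t,x)$. Every motion from $(t,x)$ stays near $(t,x)$ on $[t,t+h]$, because its speed is at most $M$ until it first reaches distance $\delta$ from $x$.

*The two kinds of step.* Put

$$\varphi(u)=\mathcal H\big(t,x,\nabla_xV_*(t,x),u\big),\qquad C=V_*(t+h,x).$$

For $\|y-x\|\le\delta$, the mean value theorem on the segment from $x$ to $y$ gives

$$V_*(t+h,y)=C+\langle p_y,\,y-x\rangle, \tag{14}$$

where $p_y$ is the value of $\nabla_xV_*$ at a point near $(t,x)$.

For $u\in U$ and $x'=x+hF(t,x,u)$, relations (14) and (13) give

$$V_*(t+h,x')-hL(t,x,u)=C+h\,\mathcal H(t,x,p_{x'},u)=C+h\varphi(u)\pm\varepsilon h/2. \tag{15}$$

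For a control $v(\cdot)$ on $[t,t+h]$ and its motion (5), the same relations give

$$\begin{aligned}V_*(t+h,y(t+h))-\int_t^{t+h}L(s,y(s),v(s))\,ds&=C+\int_t^{t+h}\mathcal H\big(s,y(s),p_{y(t+h)},v(s)\big)\,ds\\&=C+\int_t^{t+h}\varphi(v(s))\,ds\pm\varepsilon h/2.\end{aligned} \tag{16}$$

Take the supremum over $v(\cdot)$ in (16). By definition (6), the left side is the supremum of the payoffs from $(t,x)$ of all continuations of $v(\cdot)$ to $[t,T]$. Its supremum over $v(\cdot)$ is thus $V_*(t,x)$. The last integral has maximum $h\max_U\varphi$, attained by a constant control. Hence

$$V_*(t,x)=C+h\max_U\varphi\pm\varepsilon h/2. \tag{17}$$

Subtracting (17) from (15), we get

$$V_*(t+h,x')-hL(t,x,u)=V_*(t,x)+h\big(\varphi(u)-\max_U\varphi\big)\pm\varepsilon h. \tag{18}$$

*Completing the square.* By (10), $g^T\nabla_xV_*=2r\tilde\mu$ and $P=hr$. So, by (3), $h\varphi(u)$ differs from $-\|u-\tilde\mu(t,x)\|_{P(t,x)}^2$ by a term independent of $u$. Consequently $h(\varphi(u)-\max_U\varphi)=A(t,x,u)$, and the right side of (18) is $Q(t,x,u)\pm\varepsilon h$. On the left side, $V_*(t+h,x')=\max_{u'\in U}Q(t+h,x',u')$, including when $t+h=T$. Thus (18) is (11). ∎

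**Proof of Theorem 2.** Let $Q=V+A\in\mathbb Q$ satisfy (11). Along the states (7) of an arbitrary sequence $\mathbf w\in U^k$, the sum of the residuals (8) telescopes, which gives

$$J_k(\mathbf w)=V(0,z)+\sum_{i=0}^{k-1}A(t_i,x_i,w_i)\pm T\varepsilon. \tag{19}$$

The sum is nonpositive, and it vanishes if $\mathbf w$ is greedy for $Q$. By Theorem 1, relation (19) also holds for the function $\widehat Q$ defined by (10). Let $\widehat{\mathbf u}$ be greedy for $\widehat Q$. Applying (19) in turn to $(Q,\mathbf u)$, $(Q,\widehat{\mathbf u})$, and $(\widehat Q,\widehat{\mathbf u})$, we obtain

$$J_k(\mathbf u)\ge V(0,z)-T\varepsilon\ge J_k(\widehat{\mathbf u})-2T\varepsilon\ge V_*(0,z)-3T\varepsilon.\qquad∎$$

**Proof of Theorem 3.** With $V,\mu,P$ evaluated at $(t_{k-1},2)$, the residual at this state is

$$e(u)=V-P(u-\mu)^2+hu^2+(2+hu)^2.$$

Since $P>0$ and $\mu\ge-1$, we have $e'(-1)=2P(1+\mu)+2h(1-h)\ge2h(1-h)$. The classical three-point formula for a derivative is exact for polynomials of degree at most two, so

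$$4h(1-h)\le2e'(-1)=-3e(-1)+4e(0)-e(1)\le8\max_{u\in\{-1,0,1\}}|e(u)|.$$

Finally, $h\le1/2$ for $k\ge2$. ∎

## B Appendix

Plaksin & Martyanov (2022) also state a version of Theorem 1 without the structure (3). Let $F$ and $L$ be continuous on $[0,T]\times\mathbb R^n\times U$, with continuous derivatives in $x$, and assume (4). Keep the definitions (5)–(8) and (12).

**Theorem 4.** Suppose that $V_*$ is continuously differentiable on $[0,T]\times\mathbb R^n$, and let $\varepsilon>0$. For all sufficiently large $k$, inequality (11) holds for

$$Q(t,x,u)=V_*(t,x)+h\Big(\mathcal H\big(t,x,\nabla_xV_*(t,x),u\big)-\max_{w\in U}\mathcal H\big(t,x,\nabla_xV_*(t,x),w\big)\Big).$$

**Proof of Theorem 4.** Here too $\max_{u\in U}Q=V_*$, so the assertion is (18). The derivation of (18) did not use (3). ∎
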